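\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ldet}{ldet}
\DeclareMathOperator{\tr}{tr}
\newcommand{\e}{\mathbf{e}}
\newcommand{\zF}{z_{\mathrm{DDFact}}}
\newcommand{\zM}{z_{\mathrm{mix}}}
\newcommand{\zS}{z_{\mathrm{spec}}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\title{On closing half of the gap of the spectral bound\\ for the maximum-entropy sampling problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Fampa and Lee (2023) proved that the factorization bound for the maximum-entropy sampling problem (MESP) is never worse than the spectral bound. We determine how much better it must be. On every instance, the factorization bound closes at least a $1/(30s+1)$ fraction of the gap between the spectral bound and the optimal value, where $s$ is the sample size, and the order $1/s$ is best possible. Our main result is that the scaled factorization bound, mixed with its complement, closes at least \emph{half} of the gap. This holds for MESP, and also under laminar side constraints with respect to Lee's Lagrangian spectral bound. For that class of instances, no polynomial-time bound guarantees a greater constant fraction unless $\mathrm{P}=\mathrm{NP}$. We further show that the optimally scaled linx bound of Anstreicher (2020) closes at least half of the gap for MESP.
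\end{abstract}

\section{Introduction}

Fix integers $0<s<n$, put $N:=\{1,\ldots,n\}$, and take a covariance matrix $C$ of order $n$ and rank at least $s$. Writing $S(x)$ for the support of $x$, the \emph{constrained maximum-entropy sampling problem} is
\begin{equation}\tag{CMESP}
z(C,s,A,b):=\max\left\{\ldet C[S(x),S(x)] ~:~ \e^\top x=s,~Ax\le b,~x\in\{0,1\}^n\right\}.
\end{equation}
We assume that this value is finite. Dropping $Ax\le b$ gives MESP, with value $z(C,s)$. These problems ask for a most informative $s$-subset of $n$ Gaussian variables \citep{SW}. They are NP-hard, and exact algorithms depend on good upper bounds \citep{KLQ,Lee}.

We call the side constraints \emph{laminar} if they consist of integer lower and upper bounds on sums $\sum_{i\in L}x_i$, where any two of the sets $L$ are nested or disjoint. Quotas on the number of monitoring sites in regions and subregions are of this kind. MESP is the special case with no such sets.

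Two transformations produce new bounds from old ones. For nonsingular $C$, \emph{complementing} uses the identity
\[
\ldet C[S,S]=\ldet C^{-1}[N\setminus S,N\setminus S]+\ldet C.
\]
\emph{Scaling} replaces $C$ by $C_y:=\Diag(e^{y/2})\,C\Diag(e^{y/2})$, where $y\in\mathbb{R}^n$; this adds $y^\top x$ to the objective. The \emph{spectral bound} of \citet{KLQ} and its Lagrangian version, due to \citet{Lee}, are
\[
\sigma(C):=\sum_{\ell=1}^s\log\lambda_\ell(C),\qquad
\zS(C,s,A,b):=\inf_{\pi\ge0}\left\{\sigma(C_{-A^\top\pi})+\pi^\top b\right\}\le\sigma(C).
\]

\citet{CFL23} proved that, for MESP, the factorization bound of \citet{Nik} and \citet{LX} is at most $\sigma(C)$. Several further dominance results have followed. \citet{Li} gave an augmented bound that dominates the factorization bound. \citet{SK} proved that the scaled linx bound dominates the average of the factorization bound and its complement, and that the generalized scaling of \citet{CFL24} does not improve the factorization bound for MESP. \citet{PAFL} proved that a generalized linx bound dominates the spectral bound.

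We ask for more than dominance. An upper bound $\zeta$ on an optimal value $z$ \emph{closes the fraction $\theta$} of the gap of the spectral bound if
\[
\sigma(C)-\zeta\ \ge\ \theta\,(\sigma(C)-z).
\]
Dominance is the case $\theta=0$, and we know of no earlier guarantee with $\theta>0$. The additive error estimates of \citet{Nik}, \citet{NS}, \citet{LX} and \citet{SK} do not give one, because $\sigma(C)-z$ can be much smaller than those errors.

Section~\ref{sec:bounds} contains the following guarantees.
\begin{itemize}
\item For MESP, the factorization bound closes the fraction $1/(30s+1)$ (Theorem~\ref{thm:fact}). In particular, it is strictly better than the spectral bound unless the spectral bound is exact. Neither it nor the augmented bound can guarantee more than $(s+2)/s^2$.
\item For nonsingular $C$ and laminar constraints, the mixture of the scaled factorization bound and its complement satisfies
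\[
z\ \le\ \zM\ \le\ \tfrac12\,(z+\zS).
\]
This is our main result (Theorem~\ref{thm:main}). It has a version for arbitrary side constraints.
\item For MESP, the optimally scaled linx bound is at most $\frac12z(C^2,s)$, and so it also closes half of the gap (Theorem~\ref{thm:linx}). Here $C$ may be singular.
\end{itemize}
In Section~\ref{sec:hard}, we prove that closing any constant fraction above $1/2$ is NP-hard, already for partition constraints. Section~\ref{sec:disc} lists what remains open.

\medskip\noindent{\bf Notation.}
We put $P_0:=\{x\in[0,1]^n:\e^\top x=s\}$ and $P:=\{x\in P_0:Ax\le b\}$, where $\e$ is the all-ones vector. We write $\bar x:=\e-x$, $X:=\Diag(x)$, $w^x:=\prod_iw_i^{x_i}$, $w^S:=\prod_{i\in S}w_i$, and $\psi(t):=t\log t$, with $\psi(0):=0$. The Hadamard product is $\circ$, and logarithms and exponentials of vectors are entrywise. Eigenvalues are in non-increasing order, and $\|\cdot\|$ is the Euclidean or Frobenius norm. We use two standard facts:
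\begin{align}
\ldet(Q^\top MQ)&\ge\tr(Q^\top(\log M)Q) &&\text{if } M\succ0,~Q^\top Q=I,\label{eq:jensen}\\
\det(M+B)&\ge\det M &&\text{if } M\succeq0,~B^\top=-B.\label{eq:OT}
\end{align}
The first is Jensen's inequality in a basis that diagonalizes $Q^\top MQ$. The second is the Ostrowski--Taussky inequality \citep[see][]{HJ}.

\section{Upper bounds}\label{sec:bounds}

Each of our guarantees compares a relaxation at a fractional point $x$ with a lower bound on $z$ built from the same point. We describe that lower bound first.

\subsection{Rounding}

This subsection assembles known tools. A real polynomial is \emph{stable} if it does not vanish when all of its variables have positive imaginary part. A random set $\mathbf{S}\subseteq N$ is \emph{stable} if $\mathbb{E}\,w^{\mathbf{S}}$ is. Its \emph{mean} is the vector $x$ with $x_i=\Pr(i\in\mathbf{S})$. A stable random set satisfies $\Pr(i,j\in\mathbf{S})\le x_ix_j$ for $i\ne j$, and the polynomial
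\[
\det(I+C\Diag(w))=\sum_{S\subseteq N}\det C[S,S]\,w^S
\]
is stable for $C\succeq0$ \citep[see][]{BBL}.

\begin{lem}[{\citealp[Theorem 1.1]{AO}}]\label{lem:AO}
Let $p(w)=\sum_Sp_Sw^S$ and $g(w)=\sum_Sg_Sw^S$ be stable, with nonnegative coefficients. For all $x\in[0,1]^n$,
\[
\sum_Sp_Sg_S\ \ge\ x^x\,\bar x^{\bar x}\ \inf_{w>0}\frac{p(w)}{w^x}\ \inf_{w>0}\frac{g(w)}{w^x}.
\]
\end{lem}

Accordingly, for $x\in P_0$ we define
\[
\beta_C(x):=\inf_{w>0}\left\{\ldet(I+C\Diag(w))-x^\top\log w\right\}+\sum_{i\in N}\big(\psi(x_i)+\psi(\bar x_i)\big).
\]
The rounding in the next lemma is the pivotal method of \citet{DT}, whose stability is due to \citet{BJ}.

\begin{lem}\label{lem:round}
Suppose that the side constraints are laminar, and let $x\in P$. Then there is a stable random set with mean $x$, all of whose outcomes are feasible for CMESP. Moreover, $\beta_C(x)\le z(C,s,A,b)$.
\end{lem}

\begin{proof}
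We add $N$ to the laminar family and use induction on the number of fractional coordinates. The integral case is trivial. Otherwise, take a minimal member $L$ that contains two fractional coordinates $i,j$. A member containing exactly one of $i,j$ is a proper subset of $L$, so it has no other fractional coordinate. Its integer bounds therefore hold for every value of that coordinate in $[0,1]$.

Suppose that $x_i+x_j\le1$. Replacing $(x_i,x_j)$ by $(x_i+x_j,0)$ gives a point of $P$, and induction gives a random set for it. Whenever that set contains $i$, we exchange $i$ for $j$ with probability $x_j/(x_i+x_j)$. The result is feasible and has mean $x$. It is stable, because the exchange substitutes a convex combination of $w_i$ and $w_j$ for $w_i$. If $x_i+x_j>1$, we apply the same step to $\bar x$ and take complements. Complementing preserves both laminarity and stability.

Now let $g(w):=\mathbb{E}\,w^{\mathbf{S}}$. Jensen's inequality gives $g(w)\ge w^x$, so Lemma~\ref{lem:AO} gives $\mathbb{E}\det C[\mathbf{S},\mathbf{S}]\ge e^{\beta_C(x)}$.
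\end{proof}

We will also need the inequality
\begin{equation}\label{eq:omega}
\inf_{\omega>0}\left\{\ldet\big(C\Diag(\omega\circ x)+\Diag(\bar x)\big)-x^\top\log\omega\right\}\ \le\ \beta_C(x).
\end{equation}
To see it, take any $w>0$, and set $\omega_i:=w_i\bar x_i/x_i$ for fractional $x_i$ and $\omega_i:=1$ otherwise. The exponential of the expression in braces is then $x^x\bar x^{\bar x}w^{-x}\sum_S\det C[S,S]w^S$, where the sum is only over the sets that agree with the integral coordinates of $x$.

For $\omega=\e$, the log-determinant in \eqref{eq:omega} is an objective of \citet{AFLW}, and it is the softmax extension of \citet{GKT}. It is not concave in general.

\subsection{DDFact}

Let $Y\succeq0$ have rank at least $s$ and eigenvalues $\lambda_\ell$, with $\lambda_0:=+\infty$. There is a unique $0\le\iota<s$ with
\[
\lambda_\iota>\delta:=\frac1{s-\iota}\sum_{\ell>\iota}\lambda_\ell\ge\lambda_{\iota+1},
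\]
and $\Gamma_s(Y):=\sum_{\ell\le\iota}\log\lambda_\ell+(s-\iota)\log\delta$ is concave \citep{Nik}. For MESP, the factorization bound is
\begin{equation}\tag{DDFact}
\zF(C,s):=\max\left\{\Gamma_s(F^\top XF)~:~x\in P_0\right\},\qquad C=FF^\top.
\end{equation}
It does not depend on $F$, because $F^\top XF$ and $X^{1/2}CX^{1/2}$ have the same nonzero eigenvalues \citep{CFL23}.

Let $h(t):=t$ for $0\le t\le1$ and $h(t):=1+\log t$ for $t>1$. This function is increasing, concave and continuously differentiable. The next lemma is a convenient form of Nikolov's duality.

\begin{lem}\label{lem:h}
Let $Y\succeq0$.
\begin{itemize}
\item[(a)] If $Y$ has rank at least $s$, then $\Gamma_s(Y)=\min_{t>0}\{\tr h(tY)-s\log t-s\}$. The minimum is attained at $t=1/\delta$, and only there if the rank exceeds $s$.
\item[(b)] If $0\prec\Theta\preceq I$, then $\tr h(Y)\le\tr(\Theta Y)-\ldet\Theta$.
\end{itemize}
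\end{lem}

\begin{proof}
In (a), the derivative in $t$ is $\big(\sum_\ell\min\{t\lambda_\ell,1\}-s\big)/t$. The numerator is non-decreasing and vanishes at $1/\delta$. It is strictly increasing there if the rank exceeds $s$. Substituting $t=1/\delta$ gives $\Gamma_s(Y)$.

For (b), we take $\Theta=\Diag(\theta)$ after a change of basis. Concavity of $h$ gives $\tr h(Y)\le\sum_ih(Y_{ii})\le\sum_i(\theta_iY_{ii}-\log\theta_i)$.
\end{proof}

Our first theorem keeps the bound and the hypotheses of the dominance theorem of \citet{CFL23}, and strengthens the conclusion.

\begin{thm}\label{thm:fact}
For every $C\succeq0$ of rank at least $s$,
\[
\zF(C,s)\ \le\ \sigma(C)-\frac{\sigma(C)-z(C,s)}{30s+1}.
\]
\end{thm}

\begin{proof}
Writing $\zeta:=\zF(C,s)$, we must show that $\zeta-z\le30s(\sigma-\zeta)$. We may assume that $C\succ0$, because $z$ and $\sigma$ are continuous and, by Lemma~\ref{lem:h}(a), adding $\epsilon I$ to $C$ cannot decrease $\zeta$.

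Let $x$ be optimal for DDFact. If $x$ is integral, then $\zeta=z$ and we are done. Deleting the indices with $x_i=0$ preserves $\zeta$ and cannot increase $z$ or $\sigma$, so we may assume that $x>0$. Multiplying $C$ by a scalar, we may also assume that
\[
Y:=X^{1/2}CX^{1/2}=\sum_k\lambda_ku_ku_k^\top
\]
has $\delta=1$, where the $u_k$ are orthonormal. Put $\xi_k:=\min\{\lambda_k,1\}$ and $K:=\sum_k\xi_ku_ku_k^\top$. Then $\xi\in P_0$ and $\zeta=\sum_{k\le\iota}\log\lambda_k$.

\smallskip\emph{The diagonal of $K$.}
By Lemma~\ref{lem:h}(a) and Danskin's theorem, the objective of DDFact is differentiable at $x$, with partial derivatives $(Yh'(Y))_{ii}/x_i=K_{ii}/x_i$. Optimality gives a number $\nu$ with $K_{ii}=\nu x_i$ when $x_i<1$, and $\nu\le K_{ii}\le1$ when $x_i=1$. Thus $\diag(K)\le x$ if $\nu\le1$, and $\diag(K)\ge x$ if $\nu\ge1$. Both vectors sum to $s$, so $\diag(K)=x$.

We compare both $\sigma-\zeta$ and $\zeta-z$ with
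\[
\Delta:=\|K-X\|^2=\|\xi\|^2-\|x\|^2.
\]
The eigenvalues $\xi$ of $K$ majorize its diagonal $x$. Hence $\sum_kg(\xi_k)-\sum_ig(x_i)$ is at least $c\Delta/2$ if $g''\ge c$ on $(0,1)$, and at most $c\Delta/2$ if $g''\le c$.

\smallskip\emph{The margin $\sigma-\zeta$.}
For a positive diagonal matrix $V$, put $a_k:=\log\lambda_k+u_k^\top(\log V)u_k$. For $T\subseteq N$, let $U_T$ have columns $u_k$, $k\in T$. From \eqref{eq:jensen} and $\diag(K)=x$,
\begin{equation}\label{eq:ak}
\ldet\big(U_T^\top Y^{1/2}VY^{1/2}U_T\big)\ge\sum_{k\in T}a_k,\qquad
\xi^\top a=\zeta+\sum_k\psi(\xi_k)+\sum_ix_i\log V_{ii}.
\end{equation}
For $V=X^{-1}$, the matrix $Y^{1/2}VY^{1/2}$ has the eigenvalues of $C$. So $\sigma\ge\sum_{k\in T}a_k$ whenever $|T|=s$, and therefore $\sigma\ge\xi^\top a$. As $\psi''\ge1$ on $(0,1)$,
\begin{equation}\label{eq:margin}
\sigma-\zeta\ \ge\ \sum_k\psi(\xi_k)-\sum_i\psi(x_i)\ \ge\ \Delta/2.
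\end{equation}
It remains to prove that $\zeta-z\le15s\Delta$.

\smallskip\emph{The case $28s\Delta>1$.}
For $w>0$, take $V=\Diag(w)X^{-1}$. Expanding in principal minors in the basis $(u_k)$, we get from \eqref{eq:ak} that
\[
\det(I+C\Diag(w))=\det(I+Y^{1/2}VY^{1/2})\ge\prod_k(1+e^{a_k}).
\]
Also $\log(1+e^{a_k})\ge\xi_ka_k-\psi(\xi_k)-\psi(\bar\xi_k)$. Together with Lemma~\ref{lem:round}, this gives
\[
\zeta-z\ \le\ \zeta-\beta_C(x)\ \le\ \sum_k\psi(\bar\xi_k)-\sum_i\psi(\bar x_i).
\]
Put $\tau:=1/(s+1)$. Let $\tilde\psi$ agree with $\psi$ on $[\tau,1]$, and with the second-order Taylor polynomial of $\psi$ at $\tau$ on $[0,\tau]$. Then $\tilde\psi''\le s+1$ and $0\le\psi-\tilde\psi\le\tau/2$. At most $s$ indices have $\bar\xi_k<\tau$, because $\e^\top\xi=s$. Therefore
\[
\zeta-z\le(s+1)\Delta/2+s\tau/2\le s\Delta+1/2\le15s\Delta.
\]

\smallskip\emph{The case $28s\Delta\le1$.}
Let $U:=[u_1,\ldots,u_\iota]$, and let $R:=X^{-1/2}KX^{-1/2}$, which has unit diagonal. For an $s$-set $S$, define
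\[
\rho_1:=\|R[S,S]-I\|^2,\qquad\rho_2:=\sum_{j\notin S}\|U_{j\cdot}\|^2.
\]
Draw $S$ as in Lemma~\ref{lem:round}. Then $\mathbb{E}\rho_1\le\Delta$, because $\Pr(i,j\in S)\le x_ix_j$. From $KU=U$ we get $(I-X)U=(K-X)U$, and so $\sum_j\bar x_j^2\|U_{j\cdot}\|^2\le\Delta$.

The set $J:=\{j:\bar x_j<1/(4s)\}$ has at most $s$ elements, so $\Pr(J\subseteq S)\ge3/4$. On that event, only indices outside $J$ contribute to $\rho_2$. The unconditional expectation of their contribution is $\sum_{j\notin J}\bar x_j\|U_{j\cdot}\|^2\le4s\Delta$. Hence some $S$ has
\[
\rho_1+\rho_2\le\tfrac43(4s+1)\Delta\le7s\Delta\le\tfrac14.
\]

Fix this $S$, and put $Y_+:=\sum_k\max\{\lambda_k,1\}u_ku_k^\top$. Then $Y=K^{1/2}Y_+K^{1/2}$, $\ldet Y_+=\zeta$, and $Y_+^{-1}\succeq I-UU^\top$. Choose an orthogonal matrix $[Q_1~Q_2]$ such that $Q_1$ spans the columns of $K^{1/2}$ indexed by $S$. By the complementing identity,
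\[
\det C[S,S]=\det R[S,S]\,\det(Q_1^\top Y_+Q_1)=e^{\zeta}\det R[S,S]\,\det(Q_2^\top Y_+^{-1}Q_2).
\]
The last factor is at least $1-\|Q_2^\top U\|^2$. We have $Q_2^\top U=(Q_2^\top K^{1/2})U$, and $Q_2^\top K^{1/2}$ is a contraction whose columns in $S$ vanish. So $\|Q_2^\top U\|^2\le\rho_2$.

Finally, $R[S,S]-I$ has trace zero and eigenvalues in $[-\frac12,\frac12]$, where $\log(1+t)\ge t-t^2$. So $\ldet R[S,S]\ge-\rho_1$. We conclude that $\zeta-z\le\rho_1+2\rho_2\le14s\Delta$.
\end{proof}

\begin{rem}\label{rem:fact}
The order $1/s$ cannot be improved. Let $s\ge2$, $n:=s+1$ and $C:=I+\e\e^\top$. Then $\sigma-z=\log\frac{s+2}{s+1}\ge\frac1{s+2}$. At $x=(s/n)\e$ we have $\iota=1$, and so
\[
\sigma-\zF\le\log(1+1/s)+(s-1)\log(1-1/s^2)\le1/s^2.
\]
The fraction closed is thus at most $(s+2)/s^2$. These estimates still hold after we append a zero row and column to $C$. The augmentation of \citet{Li}, which subtracts $\lambda_{\min}(C)I$, then has no effect.
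\end{rem}

\subsection{Mixing}

By Remark~\ref{rem:fact}, a constant fraction requires another ingredient. We use the complementary bound. For $C\succ0$ and positive vectors $\Upsilon,\Upsilon'$, the scaled objectives of \citet{CFL24} are
\begin{align*}
f(x;\Upsilon)&:=\Gamma_s\big(C^{1/2}\Diag(\Upsilon\circ x)C^{1/2}\big)-x^\top\log\Upsilon,\\
f^c(x;\Upsilon')&:=\Gamma_{n-s}\big(C^{-1/2}\Diag(\Upsilon'\circ\bar x)C^{-1/2}\big)-\bar x^\top\log\Upsilon'+\ldet C.
\end{align*}
Let $f(x)$ and $f^c(x)$ be their infima over $\Upsilon$ and $\Upsilon'$. Both are concave, and both equal $\ldet C[S(x),S(x)]$ at integral $x\in P_0$. Mixing them with equal weights, in the sense of \citet{CFLL}, gives the upper bound
\begin{equation}\tag{mix}
\zM(C,s,A,b):=\max\left\{\tfrac12f(x)+\tfrac12f^c(x)~:~x\in P\right\}.
\end{equation}
Our analysis of it rests on the following matrix inequality.

\begin{lem}\label{lem:key}
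Let $C\succ0$ and $0\preceq Z\preceq I$ have order $n$, and put $\bar Z:=I-Z$. Then
\begin{multline*}
\tr h(C^{1/2}ZC^{1/2})+\tr h(C^{-1/2}\bar ZC^{-1/2})-n+\ldet C\\
\le\ \ldet(CZ+\bar Z)+\sum_{\ell=1}^n\log\max\{\lambda_\ell(C),1\}.
\end{multline*}
\end{lem}

\begin{proof}
First suppose that $C\preceq I$. By continuity, we may take $C\prec I$. Put $D:=(I-C)^{1/2}$ and $G:=DZD$. Then $I-G\succeq C$ and $\det(CZ+\bar Z)=\det(I-G)$. We apply Lemma~\ref{lem:h}(b) to the first trace with $\Theta=I$, and to the second with $\Theta=C^{1/2}(I-G)^{-1}C^{1/2}\preceq I$. This bounds the left-hand side by
\[
\ldet(I-G)+\Big[\tr Z-\tr G+\tr\big((I-G)^{-1}\bar Z\big)-n\Big].
\]
In an orthonormal basis in which $G=\Diag(g)$, the bracket equals
\[
-\sum_i\frac{g_i\,(Z_{ii}-g_i)}{1-g_i}.
\]
Because $Z=D^{-1}GD^{-1}$ and $D^{-1}\succeq I$, we have
\[
Z_{ii}=\sum_j(D^{-1})_{ij}^2\,g_j\ge(D^{-1})_{ii}^2\,g_i\ge g_i.
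\]
So the bracket is nonpositive, as required.

If $C\succeq I$, we apply the first case to $(C^{-1},\bar Z)$ and add $2\ldet C$ to both sides.

In general, we choose a basis in which $C=C_1\oplus C_2$, with $C_1\succeq I$ and $C_2\preceq I$. Let $J:=I\oplus(-I)$, and let $Z':=\frac12(Z+JZJ)$ be the block-diagonal part of $Z$. Adding the two cases above proves the inequality for $Z'$.

The left-hand side is concave in $Z$ and invariant under $Z\mapsto JZJ$, so it is no greater at $Z$ than at $Z'$. For the right-hand side, put $D:=|C-I|^{1/2}$, so that $\det(CZ+\bar Z)=\det(I+JDZD)$. The symmetric part of $I+JDZD$ is $I+JDZ'D\succeq I\oplus C_2$. By \eqref{eq:OT}, the right-hand side is no smaller at $Z$ than at $Z'$.
\end{proof}

For arbitrary side constraints, even feasibility of CMESP is NP-hard. There we compare with
\[
z_{\mathrm{Lag}}(C,s,A,b):=\inf_{\pi\ge0}\left\{z(C_{-A^\top\pi},s)+\pi^\top b\right\}.
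\]
By linear-programming duality, this is the maximum over $P$ of the concave envelope of the MESP objective on $P_0$. No concave objective that is exact at the integral points of $P_0$ has a smaller maximum over $P$.

\begin{thm}\label{thm:main}
Let $C\succ0$. For MESP, and more generally for laminar side constraints,
\[
z(C,s,A,b)\ \le\ \zM(C,s,A,b)\ \le\ \tfrac12\,z(C,s,A,b)+\tfrac12\,\zS(C,s,A,b).
\]
For arbitrary side constraints, $\zM\le\frac12z_{\mathrm{Lag}}+\frac12\zS$.
\end{thm}

\begin{proof}
We first show that, for all $x\in P_0$,
\begin{equation}\label{eq:point}
f(x)+f^c(x)\ \le\ \beta_C(x)+\sigma(C).
\end{equation}
Replacing $C$ by $C_y$ adds $y^\top x$ to each of $f(x)$, $f^c(x)$ and $\beta_C(x)$, as we see by absorbing $e^{\pm y}$ into $\Upsilon$, $\Upsilon'$ and $w$. In particular, \eqref{eq:point} is unaffected by multiplying $C$ by a positive scalar. So we may assume that $\lambda_s(C)=1$. The last sum in Lemma~\ref{lem:key} is then $\sigma(C)$.

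Given $\omega>0$, define
\begin{equation}\label{eq:choice}
d_i:=\omega_ix_i+\bar x_i,\qquad\Upsilon_i:=\omega_i/d_i,\qquad\Upsilon_i':=1/d_i.
\end{equation}
Then $Z:=\Diag(\Upsilon\circ x)$ has $\bar Z=\Diag(\Upsilon'\circ\bar x)$. We apply Lemma~\ref{lem:h}(a) with $t=1$ to $\Gamma_s$ and to $\Gamma_{n-s}$, and then Lemma~\ref{lem:key}:
\begin{align*}
f(x;\Upsilon)+f^c(x;\Upsilon')&\le\ldet(CZ+\bar Z)+\sigma(C)-x^\top\log\omega+\e^\top\log d\\
&=\ldet\big(C\Diag(\omega\circ x)+\Diag(\bar x)\big)-x^\top\log\omega+\sigma(C).
\end{align*}
Now \eqref{eq:point} follows from \eqref{eq:omega}.

Next, let $x\in P$, $\pi\ge0$ and $y:=-A^\top\pi$, so that $-y^\top x\le\pi^\top b$. Applying \eqref{eq:point} to $C_y$ gives $f(x)+f^c(x)\le\beta_C(x)+\sigma(C_y)+\pi^\top b$. Hence
\[
f(x)+f^c(x)\le\beta_C(x)+\zS(C,s,A,b).
\]
In the laminar case, $\beta_C(x)\le z(C,s,A,b)$ by Lemma~\ref{lem:round}. In general, the same lemma without side constraints gives $\beta_C(x)=\beta_{C_y}(x)-y^\top x\le z(C_y,s)+\pi^\top b$ for every $\pi\ge0$. So $\beta_C(x)\le z_{\mathrm{Lag}}$.
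\end{proof}

\begin{cor}\label{cor:poly}
Given rational $C\succ0$, laminar side constraints and $\epsilon>0$, a number $\zeta$ with $z\le\zeta\le\frac12z+\frac12\sigma(C)+\epsilon$ can be computed in polynomial time.
\end{cor}

\begin{proof}
Let $\kappa:=\tr(C)\tr(C^{-1})\ge\lambda_1(C)/\lambda_n(C)$. We claim that \eqref{eq:point} still holds if all entries of $\Upsilon$ and $\Upsilon'$ are restricted to $[1/\kappa,\kappa]$. Again take $\lambda_s(C)=1$. As a function of $\omega_i$, the expression in \eqref{eq:omega} is, up to a constant,
\[
\log(\bar x_ia_0+\omega_ix_ia_1)-x_i\log\omega_i,
\]
and $\omega_i=a_0/a_1$ minimizes it. The ratio $a_1/a_0$ is a weighted average of Schur complements $\det C[S\cup\{i\},S\cup\{i\}]/\det C[S,S]$, which lie in $[\lambda_n(C),\lambda_1(C)]$. So we may restrict $\omega$ to $[1/\kappa,\kappa]^n$, and \eqref{eq:choice} gives the claim.

The restricted bound is a saddle-point problem over compact convex sets. It is concave in $x$, and it is convex in $(\log\Upsilon,\log\Upsilon')$ by \citet[Proposition 10]{SK}. Its Lipschitz constant is polynomial in $n$ and $\kappa$, because $\delta\ge\lambda_n(C)/\kappa$ in $f$ and $\delta\ge1/(\kappa\lambda_1(C))$ in $f^c$. The ellipsoid method \citep{GLS} therefore approximates its value in polynomial time.
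\end{proof}

\begin{rem}\label{rem:tight}
For this relaxation, $1/2$ is best possible even for MESP. Let $\Pi:=\e\e^\top/k$ have order $k\ge2$. Put $K:=\Pi\oplus(I-\Pi)$, $s:=k$, and $C:=K+\epsilon(I-K)$ with $0<\epsilon<1$. Then $\sigma(C)=0$, and $z(C,s)\to-2\log k$ as $\epsilon\to0$.

Take $x:=\diag(K)$, $W:=\Diag(\Upsilon\circ x)$, and write $K=QQ^\top$ with $Q^\top Q=I$. Now $\Gamma_s$ is at least the sum of the logarithms of the $s$ greatest eigenvalues, and $C\succeq K$. So \eqref{eq:jensen} gives
\[
f(x;\Upsilon)\ge\ldet(Q^\top WQ)-x^\top\log\Upsilon\ge\sum_i\psi(x_i)\ge-1-\log k.
\]
The same estimate holds for $f^c$, because $C^{-1}\succeq(I-K)/\epsilon$. Whatever the scalings and the mixing weights, the fraction closed is at most $\frac12+\frac1{2\log k}$ in the limit $\epsilon\to0$.
\end{rem}

\subsection{linx}

The mixed bound needs $C^{-1}$. The linx bound of \citet{Ans} does not, and it satisfies a sharper inequality. With the double scaling of \citet{SK}, its objective is
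\[
f_{\mathrm{linx}}(x;\Upsilon,\Upsilon'):=\tfrac12\Big(\ldet\big(C\Diag(\Upsilon\circ x)C+\Diag(\Upsilon'\circ\bar x)\big)-x^\top\log\Upsilon-\bar x^\top\log\Upsilon'\Big).
\]
Anstreicher's original bound has $\Upsilon=\gamma\e$ and $\Upsilon'=\e$, for a scalar $\gamma>0$.

\begin{thm}\label{thm:linx}
Let $C\succeq0$ have rank at least $s$. For MESP,
\[
\inf_{\gamma>0}\ \max_{x\in P_0}f_{\mathrm{linx}}(x;\gamma\e,\e)\ \le\ \tfrac12z(C^2,s)\ \le\ \tfrac12z(C,s)+\tfrac12\sigma(C).
\]
For laminar side constraints,
\[
\max_{x\in P}\ \inf_{\Upsilon,\Upsilon'>0}f_{\mathrm{linx}}(x;\Upsilon,\Upsilon')\ \le\ \tfrac12z(C^2,s,A,b)\ \le\ \tfrac12z(C,s,A,b)+\tfrac12\sigma(C).
\]
\end{thm}

\begin{proof}
For an $s$-set $S$, factor the columns of $C^{1/2}$ indexed by $S$ as $QR$, with $Q^\top Q=I_s$. By interlacing,
\[
\det C^2[S,S]=\det C[S,S]\,\det(Q^\top CQ)\le e^{\sigma(C)}\det C[S,S].
\]
This gives the right-hand inequality in both statements.

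For $0\preceq Z\preceq I$, the symmetric part of $I+(C-I)Z(C+I)$ is $CZC+\bar Z$. So \eqref{eq:OT} gives
\begin{equation}\label{eq:linx}
\det(CZC+\bar Z)\le\det\big(I+(C-I)Z(C+I)\big)=\det(C^2Z+\bar Z).
\end{equation}
With the scalings \eqref{eq:choice}, inequalities \eqref{eq:linx} and \eqref{eq:omega} give $\inf_{\Upsilon,\Upsilon'}f_{\mathrm{linx}}(x;\Upsilon,\Upsilon')\le\frac12\beta_{C^2}(x)$. Lemma~\ref{lem:round} now proves the laminar statement.

We turn to scalar scaling. The function $\gamma^{-s}\det(\gamma CXC+I-X)$ is continuous and quasi-concave in $x$. It is convex in $\log\gamma$, because the determinant has nonnegative coefficients as a polynomial in $\gamma$. By the minimax theorem of \citet{Sion}, it suffices to bound its infimum over $\gamma$ for each fixed $x\in P_0$. By \eqref{eq:linx}, applied to $\sqrt\gamma\,C$, the function is at most
\[
r(\gamma):=\sum_{S\subseteq N}r_S\,\gamma^{|S|-s},\qquad r_S:=\det C^2[S,S]\;x^S\,\bar x^{N\setminus S}.
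\]
We may assume that $r^*:=\inf_\gamma r(\gamma)>0$. If there are positive terms with $|S|<s$ and also with $|S|>s$, then the infimum is attained at some $\gamma$, and we put $\mu_S:=r_S\gamma^{|S|-s}/r^*$. Otherwise $r^*=\sum_{|S|=s}r_S$, and we put $\mu_S:=r_S/r^*$ on the $s$-sets and $\mu_S:=0$ elsewhere.

In both cases, $\mu$ is a distribution whose mean $v$ lies in $P_0$, and $\log r^*=\sum_S\mu_S\log(r_S/\mu_S)$. By Jensen's inequality, for every $w>0$,
\[
\sum_S\mu_S\log\frac{\det C^2[S,S]}{\mu_S}\le\ldet(I+C^2\Diag(w))-v^\top\log w.
\]
The remaining part of $\log r^*$ is $\sum_i(v_i\log x_i+\bar v_i\log\bar x_i)$, which is at most $\sum_i(\psi(v_i)+\psi(\bar v_i))$. Hence $\log r^*\le\beta_{C^2}(v)\le z(C^2,s)$.
\end{proof}

\section{Hardness}\label{sec:hard}

Remark~\ref{rem:tight} concerns one relaxation. With side constraints, the same limit applies to every efficiently computable bound.

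A \emph{projection game} consists of a bipartite graph with edge set $E$, an alphabet $[q]:=\{1,\ldots,q\}$, and a map $\phi_g:[q]\to[q]$ for each $g\in E$. A labeling of the vertices satisfies $g$ if $\phi_g$ sends the label of the left end of $g$ to the label of its right end. The \emph{value} of the game is the greatest fraction of edges satisfied by one labeling.

\begin{lem}[{\citealp[Theorem 1.3]{MZ}}]\label{lem:MZ}
For every $\eta>0$, there are arbitrarily large $q$ for which it is NP-hard to distinguish projection games of value at least $1-\eta$ from those of value at most $q^{\eta-1}$.
\end{lem}

At the price of replacing $q^{\eta-1}$ by $2q^{\eta-1}$, we may assume that there are no parallel edges (see the Appendix). By \emph{partition constraints}, we mean that the number of chosen indices is prescribed in each part of a partition of $N$. Such constraints are laminar.

\begin{thm}\label{thm:hard}
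Let $\frac12<\theta\le1$. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm computes, for all instances of CMESP with rational $C\succ0$ and partition constraints, a number $\zeta$ with
\[
z\ \le\ \zeta\ \le\ \theta z+(1-\theta)\sigma(C)+1.
\]
\end{thm}

\begin{proof}
Choose $\eta>0$ with $\theta(2-\eta)>1+\eta$, and take a game as above with $m$ edges. Let $u(e)$ and $v(e)$ be the left and right ends of the edge $e$. For each vertex $u$, of degree $d_u$, let $H_u$ be an orthogonal matrix indexed by the edges at $u$, with squared entries at most $2/d_u$. The Hartley matrix, with entries $d^{-1/2}(\cos(2\pi jk/d)+\sin(2\pi jk/d))$ for $d=d_u$, has these properties.

We define a matrix $M$ with rows and columns indexed by $E\times[q]$. If $u(e)$ and $v(e')$ are joined by an edge $g$, and $\phi_g(a)=c$, then
\[
M[(e,a),(e',c)]:=q^{-1/2}\,H_{u(e)}[e,g]\,H_{v(e')}[g,e'].
\]
All other entries are zero. Each pair $(g,a)$ contributes $1/q$ to $\|M\|^2$, so $\|M\|^2=m$. Put
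\[
\tau:=q^{-2},\qquad F:=\begin{pmatrix}M\\ I\end{pmatrix},\qquad C:=FF^\top+\tau I,\qquad n:=2mq,\qquad s:=mq.
\]
Then $\sigma(C)=\ldet((1+\tau)I+M^\top M)\le mq\tau+m\le2m$.

For each $e\in E$, the side constraints select exactly one index of $\{e\}\times[q]$ in the upper half of $F$, say $(e,a_e)$. They omit exactly one index of $\{e\}\times[q]$ in the lower half, say $(e,c_e)$. Given such a set $S$, split the selected rows of $M$ as $[M_1~M_2]$, where the order-$m$ matrix $M_1$ has the columns $(e,c_e)$. Taking a Schur complement,
\[
\ldet C[S,S]=m(q-1)\log(1+\tau)+\ldet T,\qquad T:=M_1M_1^\top+\tfrac{\tau}{1+\tau}M_2M_2^\top+\tau I.
\]
The first term lies in $[0,m]$.

Suppose that some labeling satisfies at least $(1-\eta)m$ edges. Let $a_e$ and $c_e$ be the labels of $u(e)$ and $v(e)$. Then $M_1=q^{-1/2}HDH'$, where $H$ and $H'$ are the direct sums of the $H_u$ over the left and right vertices, and $D$ is the diagonal $0/1$ matrix marking the satisfied edges. So $T$ has at least $(1-\eta)m$ eigenvalues that are at least $1/q$, and the others are at least $q^{-2}$. Therefore
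\[
\zeta\ge z\ge-(1+\eta)\,m\log q.
\]

Suppose instead that the value is at most $2q^{\eta-1}$, and let $S$ be feasible. Independently for each vertex, choose a uniformly random incident edge $e$, and use the label $a_e$ on the left or $c_e$ on the right. The bounds on the entries of the $H_u$ give
\[
\|M_1\|^2\le\frac4q\sum_{g\in E}\Pr(g\text{ is satisfied})\le8mq^{\eta-2}.
\]
Thus $\tr T\le10mq^{\eta-2}$. The arithmetic--geometric mean inequality gives $z\le4m-(2-\eta)m\log q$, and so
\[
\zeta\le5m-\theta(2-\eta)\,m\log q.
\]

For large $q$, these two estimates for $\zeta$ are separated by more than $2$. Finally, we round the entries of $C$, symmetrically, to rationals within $\tau/(4n^2)$. Because $C\succeq\tau I$, this changes $z$ and $\sigma(C)$ by less than $1$. So $\zeta$ distinguishes the two cases.
\end{proof}

As $\zS\le\sigma(C)$, the theorem also holds with $\zS$ in place of $\sigma(C)$.

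\section{Discussion}\label{sec:disc}

The factorization bound alone closes a fraction of order $1/s$ of the gap of the spectral bound in the worst case. Scaling it and mixing it with its complement raises the guarantee to $1/2$. By Corollary~\ref{cor:poly} and Theorem~\ref{thm:hard}, $1/2$ is the exact polynomial-time threshold for laminar side constraints, unless $\mathrm{P}=\mathrm{NP}$.

These guarantees also turn upper bounds into lower bounds. For example, $z\ge2\zM-\zS$ under laminar constraints. A small difference between the two upper bounds thus certifies that both are nearly exact.

Two questions remain. First, our hardness proof needs the partition constraints. We do not know whether some other polynomial-time bound closes more than half of the gap for every instance of MESP. Second, we have not optimized the constant in Theorem~\ref{thm:fact}, and the exact worst-case fraction for the factorization bound is open.

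\appendix
\section*{Appendix: Removing parallel edges}

Take a prime $p>\max\{|E|,q^2\}$ of polynomial size, and identify the edges with distinct elements of $\mathbb{F}_p$. Replace each vertex $u$ by copies $(u,\alpha)$, for $\alpha\in\mathbb{F}_p^2$. For each edge $g=uv$, join $(u,\alpha)$ to $(v,\alpha')$, with the map $\phi_g$, whenever
\[
\alpha_1\alpha_1'+\alpha_2+\alpha_2'=g.
\]
The pair $(\alpha,\alpha')$ determines $g$, so the new graph has no parallel edges. Copying a labeling shows that the value does not decrease.

The $p^3$ edges arising from $g$ form the incidence graph of the points and the non-vertical lines of $\mathbb{F}_p^2$. This graph is $p$-regular, with second singular value $\sqrt p$. Hence sets $B$ and $B'$ on its two sides span at most $|B||B'|/p+\sqrt{p|B||B'|}$ edges.

Fix a labeling of the new game. Let $B_c$ be the set of copies of $u$ whose label is mapped to $c$ by $\phi_g$, and let $B_c'$ be the set of copies of $v$ with label $c$. By the Cauchy--Schwarz inequality, the satisfied fraction of the edges arising from $g$ is at most
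\[
p^{-4}\sum_c|B_c||B_c'|+p^{-1/2}.
\]
The first term is the probability that $g$ is satisfied when each original vertex takes the label of an independent random copy. Averaging over $g$, the value increases by at most $p^{-1/2}\le q^{\eta-1}$.

\end{document}
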